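# The Height of Joinable B-Trees: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

The balanced trees used in join-based algorithms can be a constant factor taller than a perfectly balanced tree. Under insertions and deletions alone, this overhead is known to be avoidable. We determine the price of avoiding it under Split and Join, counting a node as rebuilt whenever its subtree changes.

Consider trees with fan-out at most $B$ and at most $n$ leaves. Keeping every tree with $s$ leaves at height at most $\lceil\log_B s+\Delta\rceil$ takes
$$\Theta\Big(\log_B n+\frac{\log_B^2 n}{\Delta\log B}\Big)$$
rebuilt nodes per operation, provided that $n\ge B^c$ and $\Delta\ge n^{-1/c}$ for an absolute constant $c$. The upper bound is deterministic and worst-case. The lower bound allows amortization, randomization and arbitrary tree shapes. It applies to online algorithms that can join any two of their trees in either order, and hence to every worst-case scheme for ordered sets whose balance condition ignores key values.

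We also determine the optimal excess height, up to a constant factor, when the worst-case cost must depend only on the operand size $s$. For example, binary trees with cost $O(\log^2 s)$ have optimal height $\log n+\Theta(\log\log n)$.

## 1 Introduction

The height of a search tree is the number of nodes that a search may have to read. In a B-tree, each of these nodes is a block transfer. A tree with $s$ leaves and fan-out $B$ has height at least $\log_B s$, and we call the amount above this its *excess*. AVL trees can have excess about $0.44\log s$, and B-trees can have excess $\Theta(\log_B s/\log B)$.

Many libraries for sets and sequences build their operations from two primitives. Split cuts a tree in two, and Join concatenates two trees. This *join-based framework* began in the sequential setting [1, 15] and is now common in parallel algorithms [2, 6, 10]. Goodrich, Gu, Kitagawa and Sun [13] recently gave I/O-efficient multi-way versions of both primitives for B-trees. These works bound the height up to a constant factor.

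For insertions and deletions, much more is known. Fagerberg [11, 12] showed that binary trees can be kept at height $\lceil\log s+\Delta\rceil$ with $O(1/\Delta)$ amortized rebalancing work per update, for $\Delta\le1$, and that this is optimal. In particular, staying within one level of the minimum is essentially free. This raises the question of how low a *joinable* tree can be, and whether the constant-factor overhead is a necessary part of the framework.

There are two obstacles to proving that it is. First, a subtree of any size can be moved by changing one pointer, so counting displaced leaves gives no lower bound. Second, an algorithm may repair one level by using spare room from lower levels. A tight bound must show that the same spare room cannot serve many levels at once.

### Our Results

A *scheme* is an online algorithm that can split any of its trees at any position, and join any two of them in either order. The *cost* of an operation is the number of nodes it creates or destroys, where a node survives only if its subtree is unchanged. Section 3 explains how this model covers the usual schemes for ordered sets.

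**Theorem 1 (Height versus Cost).** *There is an absolute constant $c$ such that the following holds for all $B\ge2$, $n\ge B^c$ and $\Delta\ge n^{-1/c}$. Let $L=\log_B n$ and $\Phi=L+L^2/(\Delta\log B)$. Consider schemes that keep every tree with $s\le n$ leaves at height at most $\lceil\log_B s+\Delta\rceil$.*

*(a) There is a deterministic such scheme whose Split and Join have worst-case cost and I/O work $O(\Phi)$, and I/O span $O(L\log(2\Phi/L))$.*

*(b) For every such scheme, even a randomized one, there are arbitrarily long operation sequences on at most $n$ leaves with expected cost $\Omega(\Phi)$ per operation.*

Thus cost $O(\log_B n)$ forces $\Delta=\Omega(\log_B n/\log B)$. Ordinary half-full B-trees therefore have the smallest possible excess for their cost, up to a constant factor. For binary trees, height $(1+\varepsilon)\log n$ costs $\Theta(\varepsilon^{-1}\log n)$ for $1/\log n\le\varepsilon\le1$. Staying within one level of the minimum costs $\Theta(\log^2 n)$.

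The scheme in Theorem 1(a) is tuned to $n$. Join-based algorithms usually assume worst-case bounds in terms of the operands alone. Our second result gives the trade-off under that requirement.

**Theorem 2 (Size-Dependent Costs).** *Let $f:\{1,2,\dots\}\to[1,\infty)$ be such that $f(k)/k$ is nondecreasing and $f(2k)=O(f(k))$. Define*
$$S_f(n)=1+\frac1{\log B}\sum_{1\le k\le\log_B n}\frac{k}{f(k)}.$$
*Consider deterministic schemes in which every operation on $s$ leaves costs $O(f(\lceil\log_B s\rceil))$ in the worst case.*

*(a) There is such a scheme in which every tree with $s$ leaves has excess $O(S_f(s))$.*

*(b) For every $n>B$, every such scheme can be made to produce a tree with at most $n$ leaves and excess $\Omega(S_f(n))$.*

*The hidden constants do not depend on $B$, $s$ or $n$.*

In particular, bounded excess is possible exactly when $\sum_k k/f(k)$ converges. For binary trees we obtain the following.

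| Worst-case cost on $s$ leaves | Optimal excess over sizes up to $n$ |
|---|---|
| $O(\log^\alpha s)$, $1\le\alpha<2$ | $\Theta(\log^{2-\alpha}n)$ |
| $O(\log^2 s)$ | $\Theta(\log\log n)$ |
| $O(\log^2 s\,\log\log s)$ | $\Theta(\log\log\log n)$ |
| $O(\log^2 s\,(\log\log s)^{1+\varepsilon})$ | $\Theta(1)$ |

The upper bounds adapt the classical idea of sharing spare room among neighboring nodes [9, 14]. The lower bounds are the main contribution, and we know of no earlier trade-off lower bound between height and the cost of Split and Join. Appendix A discusses related work.

## 2 Preliminaries

**Trees.** Trees are rooted and ordered, and each internal node has between $2$ and $B$ children. (In [13], $B$ counts keys instead.) Leaves are external nodes of height $0$, and need not have equal depth. A search tree with $s$ leaves stores $s-1$ keys, one between each two consecutive leaves. We write $\log$ for $\log_2$.

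**Split and Join.** Join returns a tree whose leaf sequence is the concatenation of those of its two inputs, with a given key between them. Split is the inverse operation. New leaves enter as one-leaf trees.

**The Fork-Join I/O Model.** In this model [13], *I/O work* is the total number of block transfers, and *I/O span* is their number on a critical path. A node occupies $O(1)$ blocks. Prefix sums of $t$ numbers take $O(t)$ I/O work and $O(\log t)$ I/O span [13].

**Relative Entropy.** Let $P$ be a distribution on a finite set, let $Q$ be uniform on that set, and let $D=\sum_zP(z)\ln(P(z)/Q(z))$. If $P$ vanishes on a fraction $\varepsilon$ of the set, then
$$D\ge-\ln(1-\varepsilon)\ge\varepsilon.\tag{1}$$
The Donsker–Varadhan inequality states that $\mathbb E_P\,g\le D+\ln\mathbb E_Q\,e^g$. Applied to the indicator of an event $A$, it gives
$$P(A)\le D+(e-1)\,Q(A).\tag{2}$$

## 3 The Cost Model

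Leaves keep their identities throughout. Two nodes are *the same* if their subtrees are identical, including the leaves. The *cost* of an operation is the number of nodes that belong to exactly one of its input forest and its output forest.

Suppose that an algorithm reaches nodes by following tree edges from the roots. A node that it does not visit keeps its subtree, so the cost is at most twice the number of nodes visited. Our lower bounds therefore apply to its running time. They also apply to its I/O work if each node has its own block and each operation starts with an empty cache.

A scheme may keep any auxiliary information, and its computation is free. It may be randomized, but its height guarantee must always hold.

The ability to join any two trees is part of the interface for sequences. For ordered sets, Join requires increasing keys. However, suppose that the balance condition refers only to the shape and its annotations, and that the cost bound holds for all valid inputs. Then renaming the keys before each Join gives a scheme in our sense, with the same guarantees. This covers AVL, red-black, weight-balanced and B-trees. We make no claim about balance conditions that use key values, or about amortized bounds that rely on a fixed order of the keys.

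## 4 Packed B-Trees

Fix integers $4\le\mu_1\le\mu_2\le\cdots$. In a *packed B-tree*, all leaves have the same depth, and a non-leaf root has at least two children. The nodes on each level $k\ge1$ are partitioned into *groups* of consecutive nodes, recorded by one bit per node, with the following invariants:

- A group has fewer than $2\mu_k$ nodes. It has at least $\mu_k$ nodes unless it is the only group on its level.
- A group with $t$ children in total has exactly $\lceil t/B\rceil$ nodes, whose degrees differ by at most one.

A non-root node lies in a group of $g\ge2$ nodes with at least $(g-1)B+1$ children. Its degree is therefore at least $\lceil B/2\rceil$, so the tree is an ordinary B-tree. For $B=2$ we allow unary nodes in this representation. Contracting them increases neither the height nor the cost.

**Lemma 3 (Height).** *A packed B-tree with $s\ge2$ leaves has height $h\le2\log_B s+1$, and*
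$$h\le\Big\lceil\log_B s+\frac2{\ln B}\sum_{k\le2\log_B s}\frac1{\mu_k}\Big\rceil.$$

*Proof.* Let level $k$ have $n_k$ nodes. It has at most $1+(n_k-1)/\mu_k$ groups, and each is short of at most $B-1$ children. Hence
$$n_{k-1}-1\ge B(1-1/\mu_k)(n_k-1).$$
Since $n_{h-1}\ge2$, we get $s>\prod_{k<h}B(1-1/\mu_k)$. Each factor is at least $\sqrt B$, which gives the first bound. The second follows from $-\ln(1-1/\mu_k)\le2/\mu_k$. ∎

### 4.1 Algorithm Description

We use one primitive, Concatenate. It takes $d$ disjoint nonempty *ranges* of consecutive leaves from packed B-trees, and returns a packed B-tree on their concatenation. Join and the Multi-Join of [13] are single calls on whole trees. Split and Multi-Split make one call, with $d=1$, for each output.

The output is built bottom-up. On each level, each range contributes a possibly empty *stretch* of consecutive input nodes, and all other nodes are new. On level $0$ the stretches are the ranges. While level $k-1$ has more than one node, we form level $k$ as follows.

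**Step 1: Keeping Groups.** For each stretch, consider the level-$k$ input groups whose children all lie in it. Discard the first and the last of these groups. The others are kept and form the stretch on level $k$.

**Step 2: Collecting Orphans.** A node on level $k-1$ of the output is an *orphan* if it has no kept parent. The orphans form at most $d+1$ maximal runs.

**Step 3: Packing.** Give each run of $t$ orphans $\lceil t/B\rceil$ new parents. While at least $2\mu_k$ of these parents remain, form a group of $\mu_k$ full nodes. The remaining parents form one group and share the remaining orphans evenly.

### 4.2 Cost Analysis

**Lemma 4 (Concatenation Cost).** *Let $H\ge1$ bound the heights of the inputs and the output. Concatenate returns a packed B-tree, and reads or creates $O(d\mu_HH)$ nodes. It takes $O(d\mu_HH)$ I/O work and $O(H\log(d\mu_H))$ I/O span. Split and Join have cost $O(\mu_HH)$.*

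*Proof.* For correctness, only the lower bound on group sizes needs checking. If no group is kept on level $k$, there is one run, and Step 3 packs the whole level correctly. Otherwise, every run borders the children of a kept group. It therefore contains all children of a discarded group from an input level with at least three groups, and so receives at least $\mu_k$ parents.

Each stretch has orphans under at most four input groups: two that it covers partly and two that are discarded. Thus the number $\nu_k$ of new nodes on level $k$ satisfies
$$\nu_k\le(\nu_{k-1}+8\mu_kBd)/B+d+1\le\nu_{k-1}/2+9\mu_kd.$$
It follows that $\nu_k\le18\mu_kd$.

Fix a range. Let $\omega_k$ count the level-$k$ input nodes that have a leaf in the range but are outside its stretch. Among the groups containing such a node, at most four have a child in the stretch below. At most two have a child with no leaf in the range. The children of all other such groups are counted by $\omega_{k-1}$, and every group has at least $3/2$ children per node. Hence $\omega_k\le\frac23\omega_{k-1}+12\mu_k$, so $\omega_k\le36\mu_k$. This also bounds the number of nodes destroyed by Split and Join.

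All input nodes that we need are therefore within $O(\mu_H)$ places, on their level, of a path to an end of a range. We can read these neighborhoods top-down, since taking parents does not increase distance within a level. Each child pointer is carried together with its subtree size and the key preceding its first leaf.

On each level, the orphans are stored in $O(d\mu_H)$ fragments of at most $B$ pointers. A constant number of prefix sums identifies the groups, the runs and the offset of each fragment. Each fragment is then copied into $O(1)$ new nodes. One level thus takes $O(d\mu_H)$ I/O work and $O(\log(d\mu_H))$ I/O span. ∎

Theorem 1(a) follows from Lemmas 3 and 4 with $\mu_k=\max\{4,\lceil4L/(\Delta\ln B)\rceil\}$ for all $k$.

For Theorem 2(a), take $\mu_k=4\lceil f(k)/k\rceil$. The cost is $O(f(H))=O(f(\lceil\log_B s\rceil))$. Since $k/f(k)$ is nonincreasing and at most $1$, Lemma 3 gives excess $O(S_f(s))$.

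## 5 The Lower Bound

We embed each tree in a perfect $B$-ary tree. Moving a subtree of height $i$ preserves the positions of its leaves modulo $B^i$. A random cut-and-paste tends to bring together two pieces that are out of step modulo $B^i$, for many levels $i$ at once. We show that, on each such level, the scheme must either rebuild many nodes near the seam or keep unused positions there.

Throughout, $h$ is an upper bound on the height and $m\ge1$ is an integer parameter. Set
$$J=\lceil3\log_Bm\rceil+14,\qquad\theta=\frac3{2B},\qquad K=B^5.$$
Since $\theta\le B^{-2/5}$, we have
$$m\theta^{J-1}\le1/32,\qquad mB^{-J}\le2^{-14},\qquad J\le15m.\tag{3}$$

### 5.1 Layouts and Reserves

**Layout.** A *$k$-slot* is an integer interval $[jB^k,(j+1)B^k)$. For $k\ge1$ it consists of $B$ *sub-slots* of level $k-1$. Place the tree $T$ in $[0,B^h)$ and continue recursively. If a subtree placed in a $k$-slot has height $k\ge1$, its children go into the first sub-slots, in order. If its height is less than $k$, it goes into the first sub-slot itself. In the end, each leaf $x$ receives a position $p(x)$.

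A slot is *empty* if it contains no leaf. This includes all slots outside $[0,B^h)$. A $k$-slot is *solid* if the subtree placed in it has height exactly $k$. We use two immediate facts:

- Every node of height $k$ occupies its own solid $k$-slot.
- In a non-solid slot, the last $B-1$ sub-slots are empty.

**Loss.** Let $s_k(x)$ be the number of leaves in the $k$-slot of $x$. These are the leaves of the maximal subtree of height at most $k$ that contains $x$. For a uniformly random leaf $x$, define
$$\Lambda_k(T)=\mathbb E\,\ln\big(B^k/s_k(x)\big).$$
Then $\Lambda_0=0$, and $\Lambda_h=\ln(B^h/s)$ if $T$ has $s$ leaves.

For $k\le\ell\le h$ and a nonempty $\ell$-slot $W$, let $P_W$ be the distribution of the $k$-slot of a random leaf of $W$. Let $D_W$ be its relative entropy with respect to the uniform distribution on all $k$-slots of $W$. Expanding the definitions gives
$$\Lambda_\ell-\Lambda_k=\sum_W\Pr[x\in W]\,D_W.\tag{4}$$
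In particular, $\Lambda_k$ is nondecreasing in $k$.

**Reserves.** For $J\le i\le h$, a *level-$i$ reserve* is a set $R$ of positions with two properties:

- **(R1)** $R$ is a union of empty $(i-J)$-slots, and $|R|\ge B^i/128$.
- **(R2)** For each $5\le j<J$, the set $R$ can be covered by at most $2B^j$ intervals of total length at most $(1+m\theta^j)B^i$.

Every non-solid $i$-slot contains a level-$i$ reserve, namely its last $B-1$ sub-slots. The next lemma shows that room which can be freed cheaply must contain a reserve. We prove it in Appendix B. Lists of slots are always ordered from left to right, and $|U|$ denotes the number of slots in a list $U$.

**Lemma 5 (Extracting a Reserve).** *Let $U$ and $U'$ be lists of $(i-5)$-slots in the layouts of $T$ and $T'$ respectively, where $U$ forms at most two intervals. Suppose that:*

1. *the leaves in $U$ are a subsequence of the leaves in $U'$;*
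2. *$|U|-|U'|\ge\lceil K/16\rceil$;*
3. *for each $k\le i-5$, at most $m(3/2)^{i-k}$ nodes of $T$ of height $k$ lie in $U$ and are absent from $T'$.*

*Then $U$ contains a level-$i$ reserve of $T$ of size at least $B^i/64$.*

**Exposure and Phase.** The *window* of an $i$-slot consists of that slot and the $7m$ $i$-slots on each side. The slot and its leaves are *$i$-exposed* if its window contains a level-$i$ reserve.

The *$i$-phase* of a leaf $x$ is $\phi_i(x)=\lfloor p(x)/B^{i-5}\rfloor\bmod K$. Two leaves are *$i$-mismatched* if their phases are at cyclic distance at least $K/8$.

A *band* is an interval of levels $[\ell-3J,\ell]\subseteq[0,h]$. Its *middle levels* are the $J$ levels $i$ with $\ell-2J<i\le\ell-J$. Appendix C proves the following lemma, using (R2) to avoid counting the same room on many levels.

**Lemma 6 (Random Leaves).** *Fix a tree and a band $[\ell-3J,\ell]$, and let $\delta=\Lambda_\ell-\Lambda_{\ell-3J}$. Let $x$ and $y$ be independent uniformly random leaves. Then:*

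*(a) $\sum_i\Pr[x\text{ is }i\text{-exposed}]\le2^{18}m\delta+1/250$, where the sum is over the middle levels.*

*(b) For each middle level $i$, the leaves $x$ and $y$ are $i$-mismatched with probability at least $1/2-\delta$.*

### 5.2 Adversary Description

The adversary starts from any tree $T_0$. Round $t$ turns $T_{t-1}$ into $T_t$ with at most four operations.

**Step 1: Cutting.** Draw two leaves independently and uniformly. Name them $x$ and $y$ so that $x$ is not to the right of $y$. Split the leaf sequence as $XYZ$, where $X$ ends at $x$ and $XY$ ends at $y$.

**Step 2: Pasting.** Join the parts in the order $YXZ$, omitting empty parts.

The ranks of the cuts are independent of the scheme, so the adversary is oblivious.

For the analysis, fix levels $0\le a<b\le h$ with $b-a\ge3J$. Stack $\lfloor(b-a)/(3J)\rfloor$ consecutive bands starting at level $a$. On their middle levels we keep *debts*. Each debt has a *territory*, which is a set of leaves. In round $t$, we apply the following rules in order on each middle level $i$. Slots, exposure and phases refer to $T_{t-1}$.

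1. Every open debt whose territory contains $x$ or $y$ is *cancelled*.
2. If $x$ and $y$ are $i$-mismatched and neither is $i$-exposed, a debt is *opened*. Its territory has two parts. The left part consists of the leaves of $X$ in the $i$-slot of $x$ and in the $m$ preceding $i$-slots. The right part consists of the leaves of $Z$ in the $i$-slot of $y$ and in the $m$ following $i$-slots.
3. Each node of height $k\le i$ that belongs to exactly one of $T_{t-1}$ and $T_t$ pays $(2/3)^{i-k}$ to every open level-$i$ debt whose territory contains all its leaves.
4. Every open debt that has received at least $m$ in total is closed as *paid*.

A new territory is contiguous in $T_t$. By rule 1, it stays contiguous and keeps its order while its debt is open.

### 5.3 Cost Analysis

**Lemma 7 (Open Debts Hold Reserves).** *Suppose that a level-$i$ debt is open at the end of a round that produces $T'$. Let $z$ be a leaf in its territory. Then $T'$ has a level-$i$ reserve contained in the $i$-slots at distance at most $3m+3$ from the $i$-slot of $z$.*

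*Proof.* Let $T$ be the tree at the start of the round that opened the debt, and let $x,y$ be the leaves drawn in that round. The debt is unpaid. Hence, for each $k\le i$, fewer than $m(3/2)^{i-k}$ nodes of height $k$ lie inside the territory and belong to exactly one of $T$ and $T'$.

Neither $x$ nor $y$ was exposed. So the $m$ slots before that of $x$, and the $m$ slots after that of $y$, were solid in $T$. Fewer than $m$ of their nodes are absent from $T'$. Choose surviving nodes $u$ on the left and $v$ on the right, both of height $i$.

Let $q=i-5$, and define three lists of $q$-slots:

- $U'$ consists of the slots of $T'$ strictly between the $i$-slots of $u$ and $v$.
- $U^-$ consists of the slots of $T$ strictly between the $i$-slot of $u$ and the $q$-slot of $x$, followed by those strictly between the $q$-slot of $y$ and the $i$-slot of $v$.
- $U^+$ is $U^-$ together with the $q$-slots of $x$ and $y$.

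The leaves in $U^-$ are a subsequence of those in $U'$, which are a subsequence of those in $U^+$. All leaves in $U^-$ and $U'$ belong to the territory. Moreover,
$$|U'|\equiv0,\qquad|U^-|+1\equiv\phi_i(x)-\phi_i(y)\pmod K.$$
By the mismatch, $|U'|$ and $|U^-|+1$ differ by at least $K/8$. As $K\ge32$, we have $K/8-1\ge\lceil K/16\rceil$. So one of $|U^-|-|U'|$ and $|U'|-|U^+|$ is at least $\lceil K/16\rceil$.

In the first case, Lemma 5 gives a reserve of $T$ in $U^-$ of size at least $B^i/64$. One of the two intervals of $U^-$ holds at least half of it, and that part is still a reserve. Then $x$ or $y$ was exposed, a contradiction. So the second case holds. Lemma 5, with the trees exchanged, gives a reserve of $T'$ in $U'$.

Let $I$ be the interval of $i$-slots of $T'$ from the first leaf of the territory to the last. It contains at most $3m+3$ solid slots. Indeed, at most $2m+2$ hold nodes of $T$ inside the territory, at most $m-1$ hold other nodes inside it, and at most two hold nodes that cross its ends.

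If $I$ has a non-solid slot, it therefore has one within distance $3m+3$ of the slot of $z$, and that slot contains a reserve. Otherwise $I$ has at most $3m+3$ slots, and the reserve in $U'$ is close enough. ∎

Lemma 7 has two consequences. First, every leaf in an open level-$i$ territory is $i$-exposed. Second, open territories on the same level are disjoint. If a new territory shared a leaf with an older one, then a reserve would lie within $4m+3\le7m$ slots of $x$ or $y$, contrary to rule 2.

**Lemma 8 (Cost or Loss).** *Let $c_0=2^{-27}$, and let $0\le a<b\le h$ with $b-a\ge3J$. Run $\tau\ge2B^{h-a}$ rounds, and suppose that every $T_t$ has height at most $h$. Then at least one of the following holds:*

*(i) The expected total cost is at least $m(b-a)\tau/216$.*

*(ii) For some $t<\tau$, we have $\mathbb E[\Lambda_b(T_t)-\Lambda_a(T_t)]>c_0(b-a)/m$.*

*Proof.* By the two consequences above, each drawn leaf cancels at most one level-$i$ debt, and does so only if it is $i$-exposed. In one round, the number of level-$i$ debts opened minus the number cancelled is thus at least
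$$\mathbf 1[x,y\text{ mismatched}]-2\cdot\mathbf 1[x\text{ exposed}]-2\cdot\mathbf 1[y\text{ exposed}].$$
This expression is symmetric in $x$ and $y$. Condition on the current tree and sum over the middle levels of one band. By Lemma 6 and (3), the expectation is at least
$$J(1/2-\delta)-4\,(2^{18}m\delta+1/250)\ge J/3-2^{21}m\delta.$$

There are at least $(b-a)/(6J)$ bands, and their values of $\delta$ sum to at most $\Lambda_b-\Lambda_a$. Suppose that (ii) fails. Then the expected net gain in each round is at least
$$(b-a)/18-2^{21}c_0(b-a)\ge(b-a)/36.$$

Each open level-$i$ territory contains a node of height $i$. So at most $\sum_{a<i\le h}B^{h-i}\le B^{h-a}\le\tau/2$ debts remain open at the end. Since $b-a\ge42$, the expected number of paid debts is at least $(b-a)\tau/72$.

By disjointness, a node created or destroyed in a round pays at most $\sum_{j\ge0}(2/3)^j=3$ in that round. Each paid debt has received at least $m$. This gives (i). ∎

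**Proof of Theorem 1(b).** We build the initial tree by Joins and then run any number $\tau\ge2n^2$ of rounds. It suffices to bound the expected cost per round, because averaging then gives a fixed operation sequence.

For the term $L$, use $n$ leaves. At most $\sqrt n$ keys lie in nodes of depth less than $\lfloor L/2\rfloor$. Cutting at any other key destroys its node and all ancestors of that node. A round therefore costs $\Omega(L)$ in expectation.

For the other term, we may assume that $\Delta\ln B\le c_0L/4$, since otherwise $\Phi=O(L)$. Let $h=\lfloor L+\Delta\rfloor$ and use $s=\lfloor B^{h-\Delta}\rfloor$ leaves. Then $n/(2B)\le s\le n$ and $B^h\le n^2$, and every $T_t$ has height at most $h$. For large enough $c$,
$$\Lambda_h=\ln(B^h/s)\le\Delta\ln B+1/s\le2\Delta\ln B.$$

Take $a=0$, $b=h$ and $m=\lfloor c_0h/(2\Delta\ln B)\rfloor\ge1$. Since $m\le hn^{1/c}$, we have $J\le3\log h+3L/c+15\le h/3$ for large enough $c$. The choice of $m$ excludes alternative (ii) of Lemma 8. The expected cost per round is therefore at least $mh/216=\Omega(L^2/(\Delta\log B))$. ∎

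## 6 Size-Dependent Costs

To prove Theorem 2(b), we apply Lemma 8 in stages, squaring the tree size at each stage. A stage creates loss on high levels, but uses too few operations for the scheme to repair the loss from earlier stages.

**Proof of Theorem 2(b).** Let $E$ be the largest excess of a tree with at most $n$ leaves that the scheme can produce. A tree with $B+1$ leaves shows that $E\ge2-\log_B(B+1)>0.4$. Note also that $f(k)\ge k$ and that $f$ is polynomially bounded.

Set $L_t=10\cdot2^t$ and $n_t=B^{L_t}$. Let $t_0$ be the least $t\ge0$ with $L_t\ge\max\{10E,C_1\}$, for a large constant $C_1$. If $t\ge t_0$ and $n_t\le n$, every tree with $n_t$ leaves has height at most $1.1L_t$.

We claim that for each such $t$, starting from any state, the scheme can be made to build a tree on $n_t$ new leaves with
$$\Lambda_{0.9L_t}\ge\lambda_t:=c_1\sum_{t_0<r\le t}\frac{L_r^2}{f(L_r)},$$
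where $c_1>0$ is a constant. This is trivial for $t=t_0$.

For $t>t_0$, build $B^{L_t/2}$ trees as in stage $t-1$ and join them. Apply Lemma 8 with
$$a=0.7L_t,\quad b=0.9L_t,\quad h=1.1L_t,\quad\tau=2B^{0.4L_t},\quad m=\lceil C_2f(L_t)/L_t\rceil.$$
A round costs $O(f(L_t))$, so a large constant $C_2$ excludes alternative (i). We have $J=O(\log L_t)$, so $b-a\ge3J$ when $C_1$ is large. Hence some sequence of fewer than $\tau$ rounds produces a tree $T$ with
$$\Lambda_b(T)-\Lambda_a(T)\ge2c_1L_t^2/f(L_t),\tag{5}$$
where $c_1$ depends only on $c_0$ and $C_2$.

The Joins and rounds of this stage have total cost $z=O(f(L_t)B^{L_t/2})$. Let $k=0.9L_{t-1}=0.45L_t$. For each leaf, compare its maximal subtree of height at most $k$ before the Joins with the corresponding subtree in $T$. If they differ, one of the two was created or destroyed. So they differ for at most $zB^k$ leaves.

Each term $\ln(B^k/s_k(x))$ lies in $[0,k\ln B]$. Therefore
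$$\Lambda_a(T)\ge\Lambda_k(T)\ge\lambda_{t-1}-O\big(f(L_t)\,L_t\,B^{-L_t/20}\ln B\big)\ge\lambda_{t-1}-c_1L_t^2/f(L_t).$$
The last step holds for all $B\ge2$ once $C_1$ is large. Together with (5), this proves the claim.

A tree with $n_t$ leaves has height at least $L_t$. By monotonicity of the loss, $\lambda_t\le E\ln B$. Since $k/f(k)$ is nonincreasing and at most $1$,
$$\sum_{k\le\log_Bn}\frac k{f(k)}\le2L_{t_0}+\sum_{t>t_0,\ n_t\le n}\frac{L_t^2}{f(L_t)}=O(E\ln B).$$
Thus $S_f(n)=O(E)$. ∎

## 7 Conclusion

We have determined, up to constant factors, how the excess height of a joinable tree trades against the number of nodes rebuilt by Split and Join. At logarithmic cost, the overhead of standard B-trees is unavoidable. Packed B-trees attain the rest of the trade-off.

Three questions remain open. The first is whether the lower bound also holds for average leaf depth. The second is whether schemes for ordered sets can do better by exploiting key values. The third is whether the bound survives when only pointer changes are charged.

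## A Related Work

Maurer, Ottmann and Six [14] obtained height $(1+\varepsilon)\log n$ by keeping the unary nodes on each level far apart. Dense multiway trees [9] and B-slack trees [7] share spare room among siblings in multiway trees. The groups of Section 4 are a version of this idea. RRB-trees [5] also repack nodes near the seam of a concatenation, in order to keep indexing fast.

Andersson, Icking, Klein and Ottmann [3] reached height $\log n+o(\log n)$ under insertions and deletions, and Andersson and Lai [4] reached constant excess. Fagerberg [11, 12] settled the amortized trade-off for those operations. His results are the closest precedent for Theorem 1, and we use his form of the height guarantee.

The layout of Section 5 is the familiar correspondence between shallow trees and list labelings. Lower bounds for list labeling, such as [8], charge for every relabeled item. They do not apply directly here, because moving an intact subtree relabels all its leaves at no extra cost. The selection step in Appendix C is a standard Vitali-type covering argument.

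## B Extracting a Reserve

**Proof of Lemma 5.** A *task* of level $k$ is a triple $(V,V',d)$ with the following properties:

- $V$ and $V'$ are lists of $k$-slots of $T$ and $T'$ respectively.
- The leaves in $V$ are a subsequence of those in $V'$.
- $d$ is an integer with $1\le d\le|V|-|V'|$.

The *mass* of the task is $dB^k$. We start with the task $(U,U',\lceil K/16\rceil)$ of level $i-5$. Its mass $M$ satisfies $B^i/16\le M\le B^i$. For $k=i-5,i-6,\dots,i-J+1$, we process every task of level $k$ as follows.

**Step 1: Claiming.** Let $t$ be the number of non-solid slots in $V$. *Claim* $\min\{d,t\}$ of them. If $t\ge d$, the task is finished. Otherwise, delete all $t$ of them from $V$ and continue.

**Step 2: Matching.** Call a remaining slot of $V$ *matched* if its node also belongs to $T'$. That node has height $k$, so it occupies a $k$-slot of $T'$. This slot is in $V'$, because $V'$ contains the leaves of the node. Matched nodes occur in the same order in both lists.

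Remove the matched slots from both lists, cutting the lists into corresponding, possibly empty, runs $(V_r,V'_r)$. The leaves in $V_r$ are a subsequence of those in $V'_r$, and
$$\sum_r\big(|V_r|-|V'_r|\big)\ge d-t.$$

**Step 3: Descending.** Choose integers $0\le d_r\le\max\{0,|V_r|-|V'_r|\}$ with sum $d-t$. For each $d_r>0$, call $V_r$ a *selected run*. Create a task of level $k-1$ from the sub-slots of $V_r$, the sub-slots of $V'_r$, and the integer $Bd_r$.

The claimed slots are disjoint. After each level, their total length plus the mass of the pending tasks equals $M$.

The selected runs on level $k=i-j$ are disjoint and consist of unmatched solid slots. By assumption 3, their total length is at most
$$m(3/2)^jB^{i-j}=m\theta^jB^i.\tag{6}$$
This also bounds the mass pending after level $k$. For $j=J-1$, it is at most $B^i/32\le M/2$ by (3). So the claimed slots finally have total length at least $M/2$.

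Let $R$ consist of the last $B-1$ sub-slots of every claimed slot. These are empty slots of level at least $i-J$, and $|R|\ge M/4\ge B^i/64$. This proves (R1).

For (R2), fix $5\le j<J$ and let $k=i-j$. Let $A$ be the union of the slots claimed on levels at least $k$ and the selected runs on level $k$. Then $R\subseteq A$, and $|A|\le(1+m\theta^j)B^i$ by (6).

Each of these slots and runs accounts for mass at least $B^k$, so together they number at most $M/B^k\le B^j$. By induction on the levels, a selected run is contiguous except for slots already claimed and the gap between the two intervals of $U$. At most one run crosses that gap. Hence $A$ is a union of at most $B^j+1\le2B^j$ intervals. ∎

## C Random Leaves

**Proof of Lemma 6.** Fix a nonempty $\ell$-slot $W$, and let $\varepsilon$ be the fraction of its $(\ell-3J)$-slots that are empty. For a middle level $i$, let $Q_i$ be the fraction of its $i$-slots that are $i$-exposed. We first show that
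$$\sum_iQ_i\le2^{16}m\varepsilon+1/500.\tag{7}$$

By (3), slots whose windows leave $W$ contribute at most
$$\sum_{i\le\ell-J}14mB^{i-\ell}\le28mB^{-J}<1/500.$$

Now consider, for all middle levels $i$, the level-$i$ reserves contained in the window of one of the other $i$-slots of $W$. Process them in order of decreasing level, and *select* each one that is disjoint from those selected before. By (R1), the selected reserves have total size at most $\varepsilon B^\ell$.

Every remaining exposed slot has a reserve in its window. That reserve meets a selected reserve of the same or a higher level, and we charge the slot to this selected reserve.

Let $R$ be a selected reserve of level $i$. It lies in an interval of length $15mB^i$. For $0\le j<J$, the $(i-j)$-slots charged to $R$ lie entirely within distance $8mB^{i-j}$ of $R$. For $j<10$, their total length is at most $31mB^i$. For $j\ge10$, apply (R2) with $\lfloor j/2\rfloor$ and widen each covering interval by $8mB^{i-j}$ on both sides. The total length is then at most
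$$\big(1+m(3/4)^{\lfloor j/2\rfloor}+32m\,2^{-j/2}\big)B^i.$$
Summing over $j<J$ and using $J\le15m$, the length charged to $R$ is at most $331mB^i\le2^{16}m|R|$. Summing over the selected reserves and dividing by $B^\ell$ proves (7).

Take $P_W$ and $D_W$ as in (4), with $k=\ell-3J$. For a middle level $i$, both the $i$-exposure and the $i$-phase of a leaf are determined by its $k$-slot. By (1), (2), (3) and (7),
$$\sum_iP_W(i\text{-exposed})\le JD_W+2\,(2^{16}mD_W+1/500)\le2^{18}mD_W+1/250.$$
Averaging over $W$ and applying (4) proves (a).

For (b), fix $y$. At most $K/4+1\le9K/32$ residues are at cyclic distance less than $K/8$ from $\phi_i(y)$. The $i$-phase of a uniformly random $k$-slot of $W$ is uniform. By (2), a random leaf of $W$ therefore fails to be mismatched with $y$ with probability at most
$$D_W+\tfrac9{32}(e-1)<D_W+\tfrac12.$$
Averaging over $W$ and $y$ proves (b). ∎
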